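\documentclass[11pt]{scrartcl}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathtools}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\arcosh}{arcosh}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{On regularized Shannon sampling formulas for unknown bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The window of a regularized Shannon sampling formula is usually tuned to a known bandwidth $\delta<\pi$. We ask what one formula can achieve for all bandwidths at once. For linear formulas using the $2m$ nearest integer samples, we characterize the attainable exponential decay rates $r(\delta)$ of the worst-case uniform error. All of them are attained by continuous, positive, monotone windows. Non-negative rates obey the conservation law $\int_0^\pi r(\delta)\,(1+\cos\delta)^{-1}\dd\delta\le\pi$, with equality exactly for the rates that cannot be improved. For a given range of bandwidths we express the largest attainable fraction of the optimal rate by elliptic integrals. For the full range $0<\delta<\pi$ this fraction is $(1+o(1))\,\pi/(2\log m)$. Explicit windows attain both values asymptotically.

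\medskip
AMS \emph{Subject Classifications}: 94A20, 41A25, 31A05.
\end{abstract}

\section{Introduction}

Let $\mathcal B_\delta$, $0<\delta<\pi$, be the space of continuous functions $f\in L^2(\R)$ whose Fourier transform $\hat f(\omega)=(2\pi)^{-1/2}\int_\R f(t)\,\e^{-\ii\omega t}\dd t$ vanishes outside $[-\delta,\delta]$. By the sampling theorem, $f(t)=\sum_{\ell\in\Z}f(\ell)\sinc(t-\ell)$ with $\sinc t\coloneqq\sin(\pi t)/(\pi t)$. In computations this slowly convergent series is replaced by the \emph{regularized Shannon sampling formula}
\[
(R_{\varphi,m}f)(t)\coloneqq\sum_{\ell\in\Z}f(\ell)\,\sinc(t-\ell)\,\varphi(t-\ell)\,.
\]
Here $m\ge2$ is an integer, and $\varphi$ belongs to the set $\Phi_m$ of continuous even functions with $\varphi(0)=1$ that are non-increasing on $[0,\infty)$, positive on $(-m,m)$ and zero elsewhere. These are the continuous windows of Kircheis, Potts and Tasche \cite{KPT22} with support $[-m,m]$, except that we do not ask for a closed form of $\hat\varphi$. More generally, a \emph{linear formula of order $m$} is an operator
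\begin{equation}\label{eq:A}
(Af)(t+k)=\sum_{\ell=1-m}^{m}a_\ell(t)\,f(\ell+k)\,,\quad t\in[0,1),\ k\in\Z\,,
\end{equation}
with arbitrary complex-valued functions $a_\ell$. Its worst-case error is
\[
\err(A,\delta)\coloneqq\sup\big\{|f(t)-(Af)(t)|:\ t\in\R,\ f\in\mathcal B_\delta,\ \|f\|_{L^2(\R)}\le1\big\}\,.
\]

For known $\delta$ this error has been studied in detail. The Gaussian window gives the decay $\e^{-m(\pi-\delta)/2}$, see \cite{Q03,LZ17}, and the $\sinh$-type window doubles the exponent, see \cite{KPT22,KPT24}. Chen and Zhang \cite{CZ26} obtained kernels with an exponent larger than $\pi-\delta$. Continuing \cite{MXZ09}, Huang and Zhang \cite{HZ26} proved that the smallest error of any method using these samples has the order $m^{-1/2}\,\e^{-m\gamma(\delta)}$ for fixed $\delta$, where
\[
\gamma(\delta)\coloneqq2\log\cot\frac\delta4=2\arcosh\frac1{\sin(\delta/2)}=\int_\delta^\pi\frac{\mathrm d\omega}{\sin(\omega/2)}\,.
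\]

All these methods need $\delta$ as an input. The B--spline window of \cite[Section~5]{KPT22} is different, since its order depends only on $m$. The estimate stated there has, in our notation, the asymptotic exponent $\log(\pi-\delta)$ for every $\delta<\pi-2$. Thus one formula serves many bandwidths, and its quality is described by a function of $\delta$. This raises a question which, to our knowledge, has not been considered: \emph{which functions of $\delta$ can be attained in this way, and which of them are best?}

We say that a sequence $(A_m)$ of linear formulas of order $m$ \emph{attains} the function $\varrho:(0,\pi)\to[-\infty,\infty)$ if
\[
\liminf_{m\to\infty}\Big(-\frac1m\log\err(A_m,\delta)\Big)\ge\varrho(\delta)\quad\text{for every }\delta\in(0,\pi)\,.
\]
Our answer has three parts.
\begin{enumerate}
\item The attainable functions are exactly the minorants of the functions in a set $\mathcal R$, which is defined by a positivity condition on Fourier coefficients. Each of them is attained by windows in $\Phi_m$ (Theorem~\ref{thm:char}).
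\item Every $r\in\mathcal R$ satisfies
\begin{equation}\label{eq:I}
I(r)\coloneqq\frac1\pi\int_0^\pi\frac{r(\delta)}{1+\cos\delta}\dd\delta\le1\,.
\end{equation}
If $I(r)=1$, then a gain at one bandwidth forces a loss at another. If $I(r)<1$, then $r$ can be increased at all bandwidths simultaneously (Theorem~\ref{thm:law}).
\item If only $\delta_1\le\delta\le\delta_2<\pi$ is known, then the largest fraction of $\gamma(\delta)$ that can be guaranteed is the explicit number $\kappa(\delta_1,\delta_2)$ in \eqref{eq:kappa} (Theorem~\ref{thm:range}). If only $\delta<\pi$ is known, then it is $(1+o(1))\,\pi/(2\log m)$ (Theorem~\ref{thm:all}).
\end{enumerate}
These results concern exponents, and we do not optimize algebraic factors in $m$. The lower error bounds do not cover nonlinear methods, such as those that select a window from the data.

Several ideas have classical relatives. Inequality \eqref{eq:I} is a logarithmic integral bound of the kind known from Ingham's theorem \cite{In34} and Bode's sensitivity integral \cite{Bo45}. A logarithmic price for an unknown parameter is familiar in statistics \cite{Le90}. Our extremal rates are superpositions of Green functions of intervals, a device from potential theory with external fields \cite{BR99,ST97}. The discrete windows in Section~\ref{sec:range} are products of Saram\"aki's variant \cite{Sa89} of the Dolph--Chebyshev window. For general rates, positivity and monotonicity of the windows rest on theorems of Bergweiler and Eremenko \cite{BE15} and of Odlyzko and Richmond \cite{OR85}.

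The preliminary Section~\ref{sec:rate} introduces $\mathcal R$. Section~\ref{sec:loc} contains a lower error bound for arbitrary linear formulas and a general construction of windows. We characterize the attainable rates in Section~\ref{sec:char} and prove the conservation law in Section~\ref{sec:law}. Sections~\ref{sec:range} and~\ref{sec:all} treat explicit windows for a range of bandwidths and for all bandwidths, and Section~\ref{sec:concl} summarizes the results.

\section{Rate functions and their subharmonic extensions}\label{sec:rate}

Let $\mathcal R$ be the set of continuous, non-increasing, integrable functions $r:[0,\pi]\to[0,\infty]$ with $r(\pi)=0$ such that
\begin{equation}\label{eq:pos}
1+2\sum_{k=1}^\infty k\,c_k(r)\cos k\omega\ \ge\ 0\,,\qquad c_k(r)\coloneqq\frac1\pi\int_0^\pi r(x)\cos kx\dd x\,,
\end{equation}
in the sense of distributions. By Herglotz's theorem, \eqref{eq:pos} means that the symmetric Toeplitz matrix with first row $(1,c_1,2c_2,3c_3,\dots)$ is positive semidefinite. Only $r(0)$ can be infinite. We extend $r$ to an even $2\pi$-periodic function and put $U_r\coloneqq-r$ on $\R$ and
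\begin{equation}\label{eq:Ur}
U_r(\omega+\ii\eta)\coloneqq|\eta|-\frac1{2\pi}\int_{-\pi}^\pi\frac{\sinh|\eta|}{\cosh\eta-\cos(x-\omega)}\,r(x)\dd x\,,\quad\eta\ne0\,.
\end{equation}
Further, let $\mathcal U$ be the set of $2\pi$-periodic subharmonic functions $U$ on $\C$ with $U(\zeta)\le|\operatorname{Im}\zeta|$ and $U(\pi)=0$ that are even on $\R$ and non-decreasing on $[0,\pi]$. For standard facts on subharmonic functions we refer to \cite{Ra95}.

\begin{lemma}\label{lem:ext}
\emph{(i)} If $r\in\mathcal R$, then $U_r\in\mathcal U$. For each $\eta$, the function $U_r(\cdot+\ii\eta)$ is even and non-decreasing on $[0,\pi]$.

\emph{(ii)} If $U\in\mathcal U$, then $-U|_{[0,\pi]}\in\mathcal R$.
\end{lemma}

\begin{proof}
Let $r$ have all the defining properties of $\mathcal R$, except possibly \eqref{eq:pos}. Then $U_r:\C\to[-\infty,\infty)$ is continuous, locally integrable and harmonic off $\R$, where it equals $|\eta|-\sum_{k\in\Z}c_{|k|}(r)\,\e^{-|k\eta|}\e^{\ii k\omega}$. Its distributional Laplacian is therefore twice the distribution in \eqref{eq:pos}, placed on the line $\eta=0$. Thus $U_r$ is subharmonic if and only if \eqref{eq:pos} holds.

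(i) It remains to check the monotonicity. Let $P$ be the Poisson kernel in \eqref{eq:Ur}. The convolution of $P$ with the indicator function of an arc $[-a,a]$ has the derivative $P(\omega+a)-P(\omega-a)\le0$ for $\omega,a\in[0,\pi]$. Since $r$ is a superposition of such indicator functions, the assertion follows.

(ii) A segment is non-thin at its end points. Hence $U(\omega)$ is the upper limit of $U$ along $\R$ from either side, and the monotone function $r\coloneqq-U|_{[0,\pi]}$ is continuous. For $\operatorname{Im}\zeta>0$ we regard $U(\zeta)-\operatorname{Im}\zeta\le0$ as a function of $\e^{\ii\zeta}$. It extends subharmonically to the unit disc, and it is at most the Poisson integral of its boundary values $-r$. The same holds in the lower half-plane. Thus $r$ is integrable and $U\le U_r$, with equality on $\R$. Consequently $U_r$ inherits the sub-mean value inequality at real points. So $U_r$ is subharmonic, which gives \eqref{eq:pos}.
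\end{proof}

\begin{lemma}\label{lem:liminf}
For every sequence $(r^{(j)})$ in $\mathcal R$, the function $\liminf_j r^{(j)}$ coincides on $(0,\pi]$ with an element of $\mathcal R$.
\end{lemma}

\begin{proof}
Put $V\coloneqq\limsup_jU_{r^{(j)}}$. By the Brelot--Cartan theorem, the upper semicontinuous regularization $V^*$ is subharmonic and equals $V$ outside a polar set. The bound $|\operatorname{Im}\zeta|$, the value $0$ at $\pi$, and the symmetry and monotonicity on horizontal lines pass to $V$ and $V^*$. Hence $V^*\in\mathcal U$ and $-V^*|_{[0,\pi]}\in\mathcal R$. On $(0,\pi)$ the monotone function $V$ agrees with the continuous function $V^*$ on a dense set, and therefore everywhere.
\end{proof}

\section{Error estimates for formulas with localized sampling}\label{sec:loc}

For the formula \eqref{eq:A}, Fourier inversion and the Cauchy--Schwarz inequality with its equality case give
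\begin{equation}\label{eq:err}
\err(A,\delta)^2=\sup_{0\le t<1}\frac1{2\pi}\int_{-\delta}^\delta|E_t(\omega)|^2\dd\omega\,,\qquad E_t(\omega)\coloneqq1-\sum_{\ell=1-m}^m a_\ell(t)\,\e^{\ii(\ell-t)\omega}\,.
\end{equation}
First we attach a rate function to each single formula. As in \cite{HZ26}, the lower bound uses only the midpoint $t=1/2$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C\ge\pi^3$ such that for every linear formula $A$ of order $m$ there exists $r_A\in\mathcal R$ with
\[
\err(A,\delta)\ge\frac{\delta^3}{C\,m^3}\,\e^{-m\,r_A(\delta)}\quad\text{for all }\delta\in(0,\pi)\,.
\]
\end{theorem}

\begin{proof}
The even part of $E_{1/2}$ is
\[
F(\omega)=1-\sum_{\ell=1-m}^ma_\ell\big(\tfrac12\big)\cos\big(\ell-\tfrac12\big)\omega\,.
\]
We have $F(\pi)=1$ and $F(\omega)=Q(\cos\frac\omega2)$ with a polynomial $Q$ of degree less than $2m$. Moreover, $F'$ is an odd polynomial in $\sin\frac\omega2$ of degree less than $2m$.

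The interval $T=[\cos\frac\delta2,1]$ has length $|T|\ge\delta^2/\pi^2$, and \eqref{eq:err} yields $\|Q\|_{L^2(T)}^2\le\frac\pi2\err(A,\delta)^2$. The inequalities of Nikolskii and Markov state that
\[
\max_T|Q|\le2m\,|T|^{-1/2}\,\|Q\|_{L^2(T)}\,,\qquad\max_T|Q'|\le8m^2\,|T|^{-1}\max_T|Q|\,.
\]
Hence $|F|+|F'|\le C_0\,(m/\delta)^3\err(A,\delta)$ on $[0,\delta]$, with an absolute constant $C_0$.

If $|F(0)|\le1/2$, then $M\coloneqq\max_{[0,\pi]}|F'|\ge1/(2\pi)$, and we define $p$ by $p(\sin\frac\omega2)=F'(\omega)/M$. Otherwise $2C_0\,(m/\delta)^3\err(A,\delta)\ge1$ for all $\delta$, and we take $p(y)=y$. In both cases $p$ is odd, $\max_{[-1,1]}|p|=1$, and
\[
\max_{0\le\omega\le\delta}\big|p\big(\sin\tfrac\omega2\big)\big|\le2\pi C_0\,(m/\delta)^3\err(A,\delta)\,,\quad0<\delta<\pi\,.
\]
Now consider
\[
U(\zeta)\coloneqq\frac1m\log\max_{0\le\lambda\le1}\big|p\big(\lambda\sin\tfrac\zeta2\big)\big|\,.
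\]
This is a continuous supremum of subharmonic functions, so it is subharmonic. Each function $p(\lambda\sin\frac\zeta2)$ has exponential type at most $m$ and is bounded by $1$ on $\R$, whence $U(\zeta)\le|\operatorname{Im}\zeta|$. Thus $U\in\mathcal U$, and by Lemma~\ref{lem:ext} we may take $r_A=-U|_{[0,\pi]}$.
\end{proof}

Next we construct windows in $\Phi_m$ from discrete windows. Let $\mathcal W_d$ denote the set of sums
\[
W(\theta)=\sum_hw_h\,\e^{\ii h\theta}\,,\quad h\in\big\{-\tfrac d2,\,1-\tfrac d2,\,\dots,\,\tfrac d2\big\}\,,
\]
whose coefficients $w_h=w_{-h}$ are positive, non-increasing in $|h|$, and add up to $1$. In particular $|W|\le1$ on $\R$, and $\cos\frac\theta2\in\mathcal W_1$. Such a coefficient sequence is a convex combination of centered uniform distributions, and the convolution of two of these is a centered trapezoid. Therefore
\begin{equation}\label{eq:prod}
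\mathcal W_d\cdot\mathcal W_{d'}\subset\mathcal W_{d+d'}\,.
\end{equation}

Let $W\in\mathcal W_{2m-3}$ be non-negative on $[0,\pi]$, and put $w_h=0$ for $|h|>m-\frac32$. We introduce
\[
S(x)\coloneqq\sum_hw_h\sinc(x-h)=\frac1\pi\int_0^\pi W(\theta)\cos x\theta\dd\theta\,,\qquad
q(t)\coloneqq\frac{S(t-\frac12)-S(\frac12)}{S(t-\frac12)-S(\frac32-t)}\,,
\]
and $b(t)\coloneqq t\,q(t)$ for $0<t<1$, with $b(0)\coloneqq0$ and $b(1)\coloneqq\frac12$. For $k\in\Z$ and $0\le t<1$ we define
\begin{equation}\label{eq:phiW}
\varphi_W(k+t)\coloneqq\frac{b(1-t)\,w_{k-1/2}+\big(1-b(t)-b(1-t)\big)\,w_{k+1/2}+b(t)\,w_{k+3/2}}{w_{1/2}}\,.
\end{equation}
With $t^2/2$ in place of $b(t)$, this would be a quadratic spline. Our choice of $b$ makes the sampling formula reproduce constants exactly.

\begin{theorem}\label{thm:lift}
Let $m\ge2$, and let $W\in\mathcal W_{2m-3}$ be non-negative on $[0,\pi]$. Then $\varphi_W\in\Phi_m$ and
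\[
\err(R_{\varphi_W,m},\delta)\le2m\max_{\pi-\delta\le\theta\le\pi}W(\theta)\quad\text{for all }\delta\in(0,\pi)\,.
\]
\end{theorem}

\begin{proof}
We begin with the function $q$. By the addition theorems,
\[
q(t)=\frac{\int_0^\pi\sin\frac{t\theta}2\,\sin\frac{(1-t)\theta}2\;W(\theta)\dd\theta}{\int_0^\pi\sin\frac\theta2\,\sin\big((1-t)\theta\big)\,W(\theta)\dd\theta}
=\int_0^\pi\Big(\frac12-\frac{\tan\frac{(1-t)\theta}2}{2\tan\frac\theta2}\Big)\dd\sigma_t(\theta)\,,
\]
where the probability measure $\sigma_t$ has a density proportional to $\sin\frac\theta2\,\sin((1-t)\theta)\,W(\theta)$. The first expression shows that $q$ is well defined, positive and continuous on $(0,1)$, with limits $0$ and $\frac12$ at the end points. The integrand in the second expression increases in $t$. It also increases in $\theta$, because $x/\sin x$ increases on $(0,\pi)$. For $t<t'$, the ratio $\sin((1-t')\theta)/\sin((1-t)\theta)$ increases in $\theta$, because $x\cot x$ decreases on $(0,\pi)$. By Chebyshev's integral inequality, replacing $\sigma_t$ by $\sigma_{t'}$ cannot lower the mean of an increasing function. Hence $q$ increases, and $b$ increases continuously from $0$ to $\frac12$.

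It follows that the numerator of \eqref{eq:phiW} is a convex combination. The function $\varphi_W$ is even and continuous, satisfies $\varphi_W(0)=1$, and is positive exactly on $(-m,m)$. For $k\ge0$ the numerator equals
\[
w_{k+1/2}+b(1-t)\,(w_{k-1/2}-w_{k+1/2})-b(t)\,(w_{k+1/2}-w_{k+3/2})\,,
\]
which is non-increasing in $t$. Thus $\varphi_W\in\Phi_m$.

Now we estimate $E_t$. We have $E_0=0$, so let $0<t<1$. Since $\sum_k\sinc(k+t)\,w_{k+h}=S(h-t)$ for half-integers $h$, and since $S$ is even,
\begin{align*}
w_{1/2}\sum_k\sinc(k+t)\,\varphi_W(k+t)
&=S(t-\tfrac12)-b(1-t)\big[S(t-\tfrac12)-S(t+\tfrac12)\big]\\
&\qquad-b(t)\big[S(t-\tfrac12)-S(\tfrac32-t)\big]\\
&=S(t-\tfrac12)-\big((1-t)+t\big)\big[S(t-\tfrac12)-S(\tfrac12)\big]=S(\tfrac12)\,.
\end{align*}
As $S(\frac12)=w_{1/2}$, this means $E_t(0)=0$. Differentiation of $E_t$ cancels the denominators of the $\sinc$ terms. For $|\omega|\le\pi$ we obtain from \eqref{eq:phiW}
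\[
|E_t'(\omega)|=\frac{\sin\pi t}\pi\,\Big|\sum_k\varphi_W(k+t)\,\e^{\ii k(\pi-\omega)}\Big|\le\frac{|W(\pi-\omega)|}{\pi\,w_{1/2}}=\frac{W(\pi-|\omega|)}{\pi\,w_{1/2}}\,.
\]
Finally, $w_{1/2}\ge1/(2m)$, because it is the largest of $2m-2$ numbers with sum $1$. Integration from $0$ to $\omega$ and \eqref{eq:err} give the assertion.
\end{proof}

\begin{remark}\label{rem:robust}
All formulas constructed below are numerically robust. Indeed, for $\varphi\in\Phi_m$,
\[
\sum_{\ell\in\Z}|\sinc(t-\ell)|\,\varphi(t-\ell)\le2+\frac2\pi\sum_{k=1}^{m-1}\frac1k\le3+\log m\,.
\]
Hence sample errors of size at most $\varepsilon$ change $R_{\varphi,m}f$ by at most $\varepsilon\,(3+\log m)$. For the same reason $|E_t|\le4+\log m$ on $\R$.
\end{remark}

\section{Attainable decay rates}\label{sec:char}

We use two published results. The \emph{zero distribution} of a polynomial of degree $d$ is the measure with mass $1/d$ at each zero, counted with multiplicity.

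\begin{itemize}
\item[(BE)] Let $\mu$ be a probability measure on the unit circle that is invariant under complex conjugation. Suppose that $u(z)=\int\log|z-\xi|\dd\mu(\xi)$ satisfies $u(z)\le u(|z|)$ for all $z\in\C$. Then $\mu$ is a weak limit of zero distributions of polynomials with positive coefficients. This is a special case of \cite[Theorem~1]{BE15}.
\item[(OR)] If all coefficients of a polynomial are positive, then all its sufficiently high powers have unimodal coefficient sequences \cite{OR85}.
\end{itemize}

\begin{theorem}\label{thm:char}
For $\varrho:(0,\pi)\to[-\infty,\infty)$ the following statements are equivalent.
\begin{enumerate}
\item[\emph{(i)}] Some sequence of linear formulas attains $\varrho$.
\item[\emph{(ii)}] Some sequence $(R_{\varphi_m,m})$ with $\varphi_m\in\Phi_m$ attains $\varrho$.
\item[\emph{(iii)}] There exists $r\in\mathcal R$ with $\varrho\le r$ on $(0,\pi)$.
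\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i). If $(A_m)$ attains $\varrho$, then $\varrho\le\liminf_mr_{A_m}$ by Theorem~\ref{thm:lower}, and Lemma~\ref{lem:liminf} gives (iii). It remains to attain a given $r\in\mathcal R$ by windows.

Put $v(z)\coloneqq U_r(\zeta)+\log|z|$ for $z=-\e^{\ii\zeta}$. By \eqref{eq:Ur} and Lemma~\ref{lem:ext}, $v$ extends to a subharmonic function on $\C$ that is harmonic off the unit circle and equals $2\log|z|+\mathcal O(1)$ at infinity. Moreover,
\[
v(\bar z)=v(z)\le v(|z|)\,,\qquad v(\e^{\ii\theta})=-r(\pi-\theta)\,.
\]
Thus $v(z)=2\int\log|z-\xi|\dd\mu(\xi)+\mathrm{const}$, with a measure $\mu$ as in (BE). Choose polynomials $P_j$ of degree $d_j$ with positive coefficients whose zero distributions $\mu_j$ tend to $\mu$. Since $\mu$ has mass $1$, this convergence holds for all bounded continuous test functions. Set
\[
v_j(z)\coloneqq2\int\log\frac{|z-\xi|}{1+|\xi|}\dd\mu_j(\xi)\,,\qquad W_j(\theta)\coloneqq\frac{|P_j(\e^{\ii\theta})|^2}{P_j(1)^2}=\e^{d_j\,(v_j(\e^{\ii\theta})-v_j(1))}\,,
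\]
and define $v_\infty=v+\mathrm{const}$ from $\mu$ in the same way as $v_j$ from $\mu_j$.

For $|z|=1$ the kernel of $v_j$ is non-positive. By truncating it from below, we see that $\theta_j\to\theta$ implies $\limsup_jv_j(\e^{\ii\theta_j})\le v_\infty(\e^{\ii\theta})$. On the other hand, $v_j(1)=\max_{|z|\le1}v_j(z)$ is at least the mean of $v_j$ over the circle $|z-x|=1-x$, for $0<x<1$. This mean is
\[
2\int\log\frac{\max\{|x-\xi|,\,1-x\}}{1+|\xi|}\dd\mu_j(\xi)\,,
\]
and it tends to $v_\infty(x)$. Letting $x\to1$ gives $\liminf_jv_j(1)\ge v_\infty(1)$. Together these estimates yield
\begin{equation}\label{eq:Wj}
\limsup_{j\to\infty}\frac1{d_j}\log\max_{[\pi-\delta,\pi]}W_j\le-r(\delta)\,,\quad0<\delta<\pi\,.
\end{equation}

The $2d_j+1$ coefficients of $W_j$ are positive and symmetric. By (OR) there is $n_j\ge j$ with $W_j^n\in\mathcal W_{2nd_j}$ for all $n\ge n_j$. For large $m$, let $j=j(m)$ tend to infinity so slowly that $n\coloneqq\lfloor(m-2)/d_j\rfloor\ge n_j$. Then $nd_j/m\to1$. By \eqref{eq:prod},
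\[
W(\theta)\coloneqq W_j(\theta)^n\,\big(\cos\tfrac\theta2\big)^{2m-3-2nd_j}
\]
belongs to $\mathcal W_{2m-3}$, and it is non-negative on $[0,\pi]$. By Theorem~\ref{thm:lift} and \eqref{eq:Wj}, the windows $\varphi_m=\varphi_W$ attain $r$.
\end{proof}

\section{Conservation law for the decay rate}\label{sec:law}

We now show that the single number $I(r)$ from \eqref{eq:I} decides whether a rate can be improved.

\begin{theorem}\label{thm:law}
Let $r\in\mathcal R$.
\begin{enumerate}
\item[\emph{(a)}] We have $I(r)\le1$.
\item[\emph{(b)}] If $I(r)=1$, then $r$ is the only attainable function $\varrho\ge r$ on $(0,\pi)$.
\item[\emph{(c)}] If $I(r)<1$, then there exists $\tilde r\in\mathcal R$ with $\tilde r(\delta)>r(\delta)$ for every $\delta\in(0,\pi)$.
\item[\emph{(d)}] There exists $\tilde r\in\mathcal R$ with $\tilde r\ge r$ and $I(\tilde r)=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
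(a) For $\eta>0$ we apply the maximum principle to the periodic function $U_r$ in the strip $|\operatorname{Im}\zeta|\le\eta$. With Lemma~\ref{lem:ext}(i) we get
\[
0=U_r(\pi)\le U_r(\pi+\ii\eta)=\eta-\frac{\sinh\eta}\pi\int_0^\pi\frac{r(x)}{\cosh\eta+\cos x}\dd x\,.
\]
We divide by $\sinh\eta$, let $\eta\to0$ and use monotone convergence.

(b) By Theorem~\ref{thm:char} we have $r\le\varrho\le\tilde r$ for some $\tilde r\in\mathcal R$. By (a) and continuity, $\tilde r=r$.

(c) We lower $U_r$ by a small constant and then restore its value at $\pi$ by a local modification. Write $\zeta=\theta+\ii\eta$, and put
\[
U(\zeta)\coloneqq U_r(\pi+\zeta)\,,\qquad h(\theta)\coloneqq r(\pi-\theta)\,,\qquad a\coloneqq\tfrac14\big(1-I(r)\big)>0\,.
\]
The function $h$ is even and non-decreasing on $[0,\pi]$, and $\int_0^\pi h(x)\,x^{-2}\dd x<\infty$. Hence $h(x)=o(x)$ as $x\to0$, and integration by parts gives $\int_0^\varepsilon x^{-1}\dd h(x)\to0$ as $\varepsilon\to0$.

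Fix $K>\pi$ such that $I'\coloneqq I(r)\,(1-\frac\pi{2K})^{-2}<1-2a$. Then fix $\varepsilon\in(0,\pi/K)$ so small that
\[
I'\,\frac{\sinh\varepsilon}\varepsilon\le1-2a\,,\qquad h(K\varepsilon)<\frac{a\varepsilon}8\,,\qquad2\int_0^\varepsilon\frac{\mathrm dh(x)}x\le a\,.
\]
For $|\zeta|\le\varepsilon$ and $K\varepsilon<|x|\le\pi$ we have
\[
\cosh\eta-\cos(x-\theta)\ge2\big(|\sin\tfrac x2|-\tfrac\varepsilon2\big)^2\ge\big(1-\tfrac\pi{2K}\big)^2(1-\cos x)\,.
\]
Splitting the Poisson integral of $h$ at $|x|=K\varepsilon$, we obtain
\begin{equation}\label{eq:Ulow}
U(\zeta)\ge|\eta|-h(K\varepsilon)-I'\sinh|\eta|>2a|\eta|-\frac{a\varepsilon}8\,,\quad|\zeta|\le\varepsilon\,.
\end{equation}

For $x>0$ let
\[
H_x(\zeta)\coloneqq1-\frac{x\,(x+|\eta|)}{\theta^2+(x+|\eta|)^2}\in[0,1]\,.
\]
This function is harmonic off $\R$, and $\partial_\eta H_x=x\,(x^2-\theta^2)/(x^2+\theta^2)^2\le1/x$ at $\eta=0+$. So $|\eta|/x-H_x$ is subharmonic. By the choice of $\varepsilon$, the continuous function
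\[
V(\zeta)\coloneqq a|\eta|-\frac a{4\varepsilon}\,(\theta^2-\eta^2)-2\int_0^\varepsilon H_x(\zeta)\dd h(x)
\]
is subharmonic as well. It satisfies $V(0)=0$ and $V\le\frac54a|\eta|\le|\eta|$ for $|\zeta|\le\varepsilon$. On the circle $|\zeta|=\varepsilon$, \eqref{eq:Ulow} gives
\begin{equation}\label{eq:glue}
V\le\frac32\,a|\eta|-\frac{a\varepsilon}4<U-\frac{a\varepsilon}8\,.
\end{equation}
On $\R$ the function $V$ is even and decreasing in $|\theta|$. Since $H_x(\theta)=\theta^2/(\theta^2+x^2)\ge\frac12$ for $x\le|\theta|$, we have $V(\theta)<-h(\theta)$ for $0<|\theta|\le\varepsilon$.

Define a $2\pi$-periodic function $\tilde U$ as $\max\{U-\frac{a\varepsilon}8,V\}$ on the disc $|\zeta|\le\varepsilon$, and as $U-\frac{a\varepsilon}8$ outside this disc and its translates. By \eqref{eq:glue} it is subharmonic. The properties of $V$ show that $\tilde U(\cdot-\pi)\in\mathcal U$ and that $\tilde U<U$ on $(0,\pi)$. Lemma~\ref{lem:ext}(ii) provides $\tilde r$.

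(d) Starting with $r^{(1)}=r$, choose $r^{(j+1)}\ge r^{(j)}$ in $\mathcal R$ such that $I(r^{(j+1)})$ is within $1/j$ of the supremum of $I$ over all majorants of $r^{(j)}$ in $\mathcal R$. By Lemma~\ref{lem:liminf} the limit defines an element of $\mathcal R$. None of its majorants in $\mathcal R$ has a larger value of $I$. By (c), this value is $1$.
\end{proof}

Since $\gamma(\delta)\sim\pi-\delta$ as $\delta\to\pi$, we have $I(\gamma)=\infty$. Hence no sequence of linear formulas attains $c\,\gamma(\delta)$, or even $c\,(\pi-\delta)$, on all of $(0,\pi)$, however small $c>0$ is.

\begin{example}
The function $r_0(\delta)\coloneqq-2\log\sin\frac\delta2$ is the classical rate of central polynomial interpolation. It lies in $\mathcal R$ because $c_k(r_0)=1/k$, and it is attained by $\varphi_W$ with $W=(\cos\frac\theta2)^{2m-3}$. Integration by parts gives $I(r_0)=\frac1\pi\int_0^\pi\cot\frac\delta2\,\tan\frac\delta2\dd\delta=1$. So this rate cannot be improved.
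\end{example}

\begin{example}
The B--spline window of \cite{KPT22} has the even order $n\in\{m+1,m+2\}$. It can be written as $\varphi_{\mathrm B}(t)=\int_\R p(x)\,\e^{\ii tx}\dd x$, with the probability density $p$ proportional to $\big(\sin(mx/n)/(mx/n)\big)^n$. Poisson summation gives
\[
E_t(\omega)=\sum_{j\in\Z}\big(1-\e^{2\pi\ii jt}\big)\int_{\omega+(2j-1)\pi}^{\omega+(2j+1)\pi}p(x)\dd x\,.
\]
For $|\omega|\le\delta$ it follows that $|E_t(\omega)|\le4\int_{\pi-\delta}^\infty p$ and $E_{1/2}(\omega)\ge2\int_{\omega+\pi}^{\omega+3\pi}p$. We use the second bound for $\omega$ near $-\delta$ and take $m$-th roots in \eqref{eq:err}. This shows that the exact rate is
\[
r_{\mathrm B}(\delta)=-\log\max_{x\ge\pi-\delta}\frac{|\sin x|}x\,.
\]
Thus the B--spline formula converges exponentially for every $\delta<\pi$. However, $\sin x/x>\cos^2\frac x2$ on $(0,\pi)$, so that $r_{\mathrm B}<r_0$ at every bandwidth.
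\end{example}

\section{Chebyshev-type regularized Shannon sampling formula}\label{sec:range}

Suppose that the bandwidth is only known to lie in a set $D\subset(0,\pi)$. We compare a linear formula $A$ of order $m$ with the optimal rate for known bandwidth by its \emph{efficiency}
\[
\eff(A,D)\coloneqq\inf_{\delta\in D}\frac{-\log\err(A,\delta)}{m\,\gamma(\delta)}\,.
\]
This is the largest $c$ such that $\err(A,\delta)\le\e^{-c\,m\gamma(\delta)}$ for all $\delta\in D$.

From now on we write $y=\sin\frac\delta2$, $y_j=\sin\frac{\delta_j}2$ and $g(s)\coloneqq2\arcosh(1/s)$, so that $g(y)=\gamma(\delta)$. For $0\le s<1$ let
\[
r_s(\delta)\coloneqq2\int_{\max\{y,s\}}^1\frac{\mathrm dx}{\sqrt{x^2-s^2}}\,.
\]
As a function of $s$, this is continuous, increases on $[0,y]$, and equals the decreasing function $g(s)$ on $[y,1)$. Hence it is bounded by $\gamma(\delta)$, and its total variation is at most $2\gamma(\delta)$. With the Chebyshev polynomial $\mathsf U_n$ of the second kind we define
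\[
C_{n,s}(\theta)\coloneqq\bigg(\frac{\mathsf U_n\big(s^{-1}\cos\frac\theta2\big)}{\mathsf U_n(s^{-1})}\bigg)^2\quad(0<s<1)\,,\qquad C_{n,0}(\theta)\coloneqq\big(\cos\tfrac\theta2\big)^{2n}\,.
\]

\begin{lemma}\label{lem:cheb}
For $n\ge1$, $0\le s<1$ and $0<\delta<\pi$ we have $C_{n,s}\in\mathcal W_{2n}$ and
\[
\max_{[\pi-\delta,\pi]}C_{n,s}\le\big(1+n\,r_s(\delta)\big)^2\,\e^{-n\,r_s(\delta)}\,.
\]
\end{lemma}

\begin{proof}
The case $s=0$ is immediate, so let $s>0$. With $\alpha,\beta=s^{-1}z\,\e^{\pm\ii\theta/2}$, the generating function $\sum_n\mathsf U_n(s^{-1}\cos\frac\theta2)\,z^n$ is the reciprocal of $(1-\alpha)(1-\beta)-(1-s^2)\,\alpha\beta$. Expansion in powers of $1-s^2$ gives
\[
s^n\,\mathsf U_n\big(s^{-1}\cos\tfrac\theta2\big)=\sum_{k=0}^n\e^{\ii(k-n/2)\theta}\sum_{0\le j\le n/2}\binom kj\binom{n-k}j(1-s^2)^j\,.
\]
The product of the binomial coefficients equals $(j!)^{-2}\prod_{l=0}^{j-1}\big((\frac n2-l)^2-(k-\frac n2)^2\big)_+$. It is non-increasing in $|k-\frac n2|$, and it equals $1$ for $j=0$. Now \eqref{eq:prod} shows that $C_{n,s}\in\mathcal W_{2n}$.

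Define $\sigma\ge\tau\ge0$ by $\cosh\sigma=1/s$ and $\cosh\tau=\max\{1,y/s\}$. Then $r\coloneqq r_s(\delta)=2(\sigma-\tau)$. On $[0,y/s]$ we have $|\mathsf U_n|\le\mathsf U_n(\cosh\tau)=\e^{n\tau}\sum_{j=0}^n\e^{-2j\tau}$. Chebyshev's sum inequality and the convexity of the exponential function yield
\[
\frac{\sum_{j=0}^n\e^{-2j\sigma}}{\sum_{j=0}^n\e^{-2j\tau}}\ge\frac1{n+1}\sum_{j=0}^n\e^{-jr}\ge\int_0^1\e^{-nrx}\dd x\ge\frac1{1+nr}\,.
\]
Hence $\mathsf U_n(\cosh\tau)/\mathsf U_n(\cosh\sigma)\le(1+nr)\,\e^{-nr/2}$.
\end{proof}

Let $0\le\delta_1\le\delta_2<\pi$ with $\delta_2>0$. We introduce the elliptic integral
\[
N(s)\coloneqq\frac2\pi\int_{y_1}^s\frac{\mathrm dx}{\sqrt{(1-x^2)(s^2-x^2)}}=\frac2\pi\int_{\arcsin(y_1/s)}^{\pi/2}\frac{\mathrm d\phi}{\sqrt{1-s^2\sin^2\phi}}\,,\quad y_1<s<1\,.
\]
If $y_1>0$, we set $N=0$ on $[0,y_1]$. If $y_1=0$, then $N=\frac2\pi\mathsf K$ with the complete elliptic integral $\mathsf K$ of the first kind, and we set $N(0)=1$. In both cases $N$ is continuous and non-decreasing on $[0,1)$. Let $\mathrm dN$ be the measure that gives $[0,s]$ the mass $N(s)$. We define
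\begin{equation}\label{eq:kappa}
\kappa=\kappa(\delta_1,\delta_2)\coloneqq\gamma(\delta_2)\,\bigg(\int_{\delta_2}^\pi\frac{N(\sin\frac\omega2)}{\sin\frac\omega2}\dd\omega\bigg)^{-1}.
\end{equation}
Thus $1/\kappa$ is a weighted mean of $N$ over $[y_2,1)$. The difference $N-\frac2\pi\mathsf K$ is bounded near $s=1$, and $\mathsf K(\cos\frac\theta2)=\log\frac1\theta+\mathcal O(1)$ as $\theta\to0$. For fixed $\delta_1$ it follows that
\begin{equation}\label{eq:asy}
\frac1{\kappa(\delta_1,\delta_2)}=\frac2\pi\log\frac1{\pi-\delta_2}+\mathcal O(1)\,,\quad\delta_2\to\pi\,.
\end{equation}
We also have $\kappa N(y_2)\le1$. Let $\nu$ be the probability measure on $[y_1,y_2]$ that consists of $\kappa\dd N$ on this interval and of the point mass $1-\kappa N(y_2)$ at $y_2$.

\begin{lemma}\label{lem:mix}
For $0<\delta\le\delta_2$ we have $\int r_s(\delta)\dd\nu(s)=\kappa\,\gamma(\max\{\delta,\delta_1\})$.
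\end{lemma}

\begin{proof}
Consider the non-negative functions
\[
G_1(x)=\int_{[0,x)}\frac{\mathrm dN(s)}{\sqrt{x^2-s^2}}\,,\qquad G_2(x)=\frac{\mathbf 1_{(y_1,1)}(x)}{x\sqrt{1-x^2}}\,.
\]
Both solve Abel's integral equation $\frac2\pi\int_0^u x\,G(x)\,(u^2-x^2)^{-1/2}\dd x=N(u)$, $0<u<1$. For $G_2$ this is the definition of $N$. For $G_1$ it follows from $\int_s^ux\,((x^2-s^2)(u^2-x^2))^{-1/2}\dd x=\frac\pi2$. By uniqueness, $G_1=G_2$ almost everywhere, and so
\[
\int_{[0,1)}r_s(\delta)\dd N(s)=2\int_y^1G_1(x)\dd x=\gamma(\max\{\delta,\delta_1\})\,.
\]
Since $r_s(\delta)=g(s)$ for $s\ge y_2$, we obtain
\[
\int r_s(\delta)\dd\nu(s)=\kappa\,\gamma(\max\{\delta,\delta_1\})+g(y_2)-\kappa\,\Big(N(y_2)\,g(y_2)+\int_{y_2}^1g\dd N\Big)\,.
\]
By integration by parts and \eqref{eq:kappa}, the last bracket equals $-\int_{y_2}^1N(s)\,g'(s)\dd s=g(y_2)/\kappa$.
\end{proof}

For an integer $J\ge1$ we use the quantiles
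\begin{equation}\label{eq:sj}
s_j\coloneqq\min\big\{s:\ \nu([0,s])\ge(j-\tfrac12)/J\big\}\,,\quad j=1,\dots,J\,.
\end{equation}

\begin{theorem}\label{thm:range}
Let $0\le\delta_1\le\delta_2<\pi$ with $\delta_2>0$, and let $D=[\delta_1,\delta_2]\setminus\{0\}$. Then
\[
\lim_{m\to\infty}\ \sup_A\ \eff(A,D)=\kappa(\delta_1,\delta_2)\,,
\]
where $A$ ranges over the linear formulas of order $m$. For $m\ge3$, $n=J=\lfloor\sqrt{m-2}\rfloor$ and
\[
W(\theta)=\big(\cos\tfrac\theta2\big)^{2m-3-2nJ}\,\prod_{j=1}^JC_{n,s_j}(\theta)\,,
\]
the window $\varphi_W\in\Phi_m$ satisfies $\eff(R_{\varphi_W,m},D)\ge\kappa(\delta_1,\delta_2)-\mathcal O(m^{-1/2}\log m)$, with a constant depending on $D$.
\end{theorem}

\begin{proof}
We start with the windows, for arbitrary $n,J\ge1$ with $nJ\le m-2$. The distribution functions of $\nu$ and of the empirical measure of $s_1,\dots,s_J$ differ by at most $1/(2J)$. The total variation of $s\mapsto r_s(\delta)$ is at most $2\gamma(\delta)$. Integration by parts and Lemma~\ref{lem:mix} therefore give
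\[
\sum_{j=1}^Jr_{s_j}(\delta)\ge(J\kappa-1)\,\gamma(\delta)\,,\quad\delta\in D\,.
\]
Let $W\in\mathcal W_{2m-3}$ satisfy $0\le W\le\prod_jC_{n,s_j}$ on $[0,\pi]$. By Theorem~\ref{thm:lift} and Lemma~\ref{lem:cheb},
\[
\err(R_{\varphi_W,m},\delta)\le2m\,\big(1+n\gamma(\delta)\big)^{2J}\,\e^{-n\,(J\kappa-1)\,\gamma(\delta)}\,,\quad\delta\in D\,.
\]
Since $x^{-1}\log(1+nx)$ decreases, this implies
\begin{equation}\label{eq:efflow}
\eff(R_{\varphi_W,m},D)\ge\frac{nJ}m\Big(\kappa-\frac1J\Big)-\frac{2J\log\big(1+n\gamma(\delta_2)\big)+\log(2m)}{m\,\gamma(\delta_2)}\,.
\end{equation}
The choice $n=J=\lfloor\sqrt{m-2}\rfloor$ gives the second assertion.

Next we show for $\delta_1>0$ that every linear formula $A$ of order $m$ satisfies
\begin{equation}\label{eq:effup}
\eff(A,D)\le\kappa+\frac{\log(C\,m^3/\delta_1^3)}{m\,\gamma(\delta_2)}\,,
\end{equation}
with $C$ from Theorem~\ref{thm:lower}. Suppose that \eqref{eq:effup} fails. Then that theorem gives a number $c>0$ with $r_A\ge\kappa\gamma+c$ on $[\delta_1,\delta_2]$. By monotonicity,
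\begin{equation}\label{eq:contra}
r_A(\delta)\ge\kappa\,\gamma(\max\{\delta,\delta_1\})+c\,,\quad0\le\delta\le\delta_2\,.
\end{equation}
Let $\mathcal G(z)=\log|z+\sqrt{z^2-1}|\ge0$ be the Green function of $\C\setminus[-1,1]$ with pole at infinity, and put
\[
V(\zeta)\coloneqq\int_{[y_1,y_2]}\Big(2\,\mathcal G\big(s^{-1}\sin\tfrac\zeta2\big)-g(s)\Big)\dd\nu(s)\,.
\]
This function is continuous, even, $2\pi$-periodic and harmonic outside $B\coloneqq[-\delta_2,\delta_2]+2\pi\Z$. Moreover, $V(\pi)=0$, and $V(\zeta)-|\operatorname{Im}\zeta|$ is bounded. At $\zeta=\delta\in(0,\pi)$ the integrand equals $-r_s(\delta)$. Hence Lemma~\ref{lem:mix} and \eqref{eq:contra} give $U_{r_A}-V\le-c$ on $B$.

Outside $B$, the difference $U_{r_A}-V$ is subharmonic and bounded above. As a function of $\e^{\ii\zeta}$, it therefore has removable singularities at $0$ and $\infty$. The maximum principle yields $0=U_{r_A}(\pi)-V(\pi)\le-c$. This contradiction proves \eqref{eq:effup}, and thus the theorem for $\delta_1>0$.

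If $\delta_1=0$, we apply \eqref{eq:effup} to the subintervals $[\delta_1',\delta_2]$ of $D$. By monotone convergence, $\kappa(\delta_1',\delta_2)\to\kappa(0,\delta_2)$ as $\delta_1'\to0$.
\end{proof}

\begin{example}
For $\delta_2=\frac\pi4,\frac\pi2,\frac{3\pi}4$, formula \eqref{eq:kappa} gives $\kappa(0,\delta_2)\approx0.71,\ 0.59,\ 0.47$. Suppose, for instance, that a signal is only known to be oversampled at least twofold. To match the optimal exponent at every such bandwidth, a linear formula asymptotically needs about $1.69$ times as many samples, and this many suffice.
\end{example}

\begin{remark}
For $\delta_1=\delta_2$ the measure $\nu$ is a point mass, and Lemma~\ref{lem:mix} gives $\kappa=1$. In this degenerate case Theorem~\ref{thm:range} recovers the exponent $\gamma$ of \cite{HZ26}, now with a window in $\Phi_m$. It does not recover their factor $m^{-1/2}$.
\end{remark}

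\section{Regularized Shannon sampling formula for all bandwidths}\label{sec:all}

By Theorem~\ref{thm:law}, no sequence of linear formulas keeps a fixed positive efficiency on the whole interval $(0,\pi)$. We now determine how fast the best efficiency tends to zero.

\begin{theorem}\label{thm:all}
As $m\to\infty$,
\[
\sup_A\ \eff\big(A,(0,\pi)\big)=\big(1+o(1)\big)\,\frac\pi{2\log m}\,,
\]
where $A$ ranges over the linear formulas of order $m$. The windows $\varphi_W\in\Phi_m$ with $W$ from \eqref{eq:Wall}, which depend only on $m$, attain this value asymptotically.
\end{theorem}

\begin{proof}
Let $m$ be large and $L\coloneqq\log m$. Define $\delta_2<\delta_3$ by
\[
m\,\gamma(\delta_2)=L^{9/4}\,,\qquad m\,\gamma(\delta_3)=L^2/8\,.
\]
Then $\pi-\delta_2\sim L^{9/4}/m$. By \eqref{eq:asy}, both $\kappa(0,\delta_2)$ and $\kappa(\frac\pi2,\delta_2)$ equal $(1+o(1))\,\pi/(2L)$. Estimate \eqref{eq:effup} with $\delta_1=\frac\pi2$ gives
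\[
\eff\big(A,(0,\pi)\big)\le\kappa\big(\tfrac\pi2,\delta_2\big)+\mathcal O(L^{-5/4})
\]
uniformly in $A$, which is the required upper bound.

For the construction we take $J=\lceil L^{9/8}\rceil$, $n'=\lceil m/\sqrt L\rceil$ and $n=\lfloor(m-2-n')/J\rfloor$. With the quantiles \eqref{eq:sj} for the pair $(0,\delta_2)$, we put
\begin{equation}\label{eq:Wall}
W(\theta)\coloneqq\big(\cos\tfrac\theta2\big)^{2m-3-2n'-2nJ}\;C_{n',y_3}(\theta)\,\prod_{j=1}^JC_{n,s_j}(\theta)\,.
\end{equation}
Then $W\in\mathcal W_{2m-3}$ is non-negative on $[0,\pi]$, and $nJ/m\to1$. We abbreviate $R=R_{\varphi_W,m}$ and distinguish three ranges of $\delta$.

\emph{Case 1} ($0<\delta\le\delta_2$). By \eqref{eq:efflow}, the efficiency on this range is at least
\[
\big(1-o(1)\big)\big(\kappa(0,\delta_2)-L^{-9/8}\big)-\mathcal O\big(L^{-9/8}\log L\big)=\big(1-o(1)\big)\,\frac\pi{2L}\,.
\]

\emph{Case 2} ($\delta_2<\delta\le\delta_3$). Here we use only the factor $C_{n',y_3}$. With $X\coloneqq n'\gamma(\delta_3)\sim L^{3/2}/8$, Theorem~\ref{thm:lift} and Lemma~\ref{lem:cheb} give
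\[
\err(R,\delta)\le2m\,(1+X)^2\,\e^{-X}\le\e^{-L^{3/2}/9}\,.
\]
As $m\gamma(\delta)\le L^{9/4}$, the efficiency on this range is at least $L^{-3/4}/9$, which exceeds $2/L$ for large $m$.

\emph{Case 3} ($\delta_3<\delta<\pi$). We have $\pi-\delta_3\le\gamma(\delta_3)=L^2/(8m)$. By \eqref{eq:err}, Remark~\ref{rem:robust} and Case~2,
\[
\err(R,\delta)^2\le\err(R,\delta_3)^2+\frac{L^2\,(4+L)^2}{8\pi m}\le m^{-1/2}\,.
\]
As $m\gamma(\delta)\le L^2/8$, the efficiency on this range is at least $(L/4)/(L^2/8)=2/L$.

Since $2>\pi/2$, the three cases prove the lower bound.
\end{proof}

\section{Conclusion}\label{sec:concl}

When the bandwidth is unknown, the accuracy of a sequence of localized sampling formulas is described by a decay rate that depends on $\delta$. Theorem~\ref{thm:char} determines all rates that linear formulas can attain. It also shows that, on the exponential scale, nothing is lost by using the $\sinc$ function with a continuous, positive, monotone window. By Theorem~\ref{thm:law}, the rates that cannot be improved are exactly those with equality in the conservation law \eqref{eq:I}.

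For a fixed range of bandwidths that stays away from $\pi$, the Chebyshev-type windows retain the fraction $\kappa(\delta_1,\delta_2)$ of the optimal exponent. For the full range they lose the factor $(1+o(1))\,\frac2\pi\log m$. In both cases no linear formula is asymptotically better. The parameters of these windows were chosen to keep the proofs short, and we have not tested their performance for small $m$.

\end{document}
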